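# Quadratic Performance of Secondary Frequency Controllers in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reserve cost of secondary frequency control under white-noise disturbances, measured by an $\mathcal H_2$ norm. The known formula for distributed averaging control requires identical buses, identical costs, and a communication Laplacian proportional to that of the grid. We remove these three restrictions for linearized lossless networks with damping and control at every bus, using the cost-weighted controller when costs differ. Correlated noise and passive governors are allowed. For any connected electrical and communication graphs, an explicit sum determines the cost up to a factor that depends only on local parameters and on the extreme noise-to-damping ratios. A second upper bound is attained by uniform networks without inertia, and a third estimate contains the known formula as its zero-error case. Without governors, with positive inertia, and with noise covariance proportional to damping, large finite averaging gains strictly outperform broadcast control unless inertia and damping are both inversely proportional to cost. Finally, for identical costs and independent noise of equal intensity, we prove that frequency feedback strictly degrades the plain primal-dual controller.

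## I. Introduction

An imbalance between generation and load moves the frequency of a power network away from its nominal value. Primary control arrests the deviation, and secondary control removes it by dispatching reserves, ideally at least cost. Three architectures are common. Broadcast controllers integrate an averaged frequency at one location [2]. Primal-dual controllers run a saddle-point flow for the dispatch problem [3]. Distributed averaging controllers combine local integrators with consensus on marginal costs [4], [5].

Poolla, Simpson-Porco, Monshizadeh and Dörfler [1] compared these architectures through the stationary reserve cost under white noise. They assume common inertia $m$, damping $d$, cost $k$ and noise amplitude $b$, and an acyclic grid with Laplacian eigenvalues $\lambda_i$. The communication Laplacian is $\gamma$ times that of the grid. For distributed averaging with time constant $\tau$, their Theorem IV.3 gives the cost

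$$J_0=\frac{b^2}{2\tau d}\sum_{i=1}^n\frac{1}{(1+kd\gamma\lambda_i)\big(1+\frac{m\gamma}{d\tau}\lambda_i\big)+k\tau\lambda_i}.\tag{1}$$

As $\gamma\to\infty$, this decreases to the broadcast cost $b^2/(2\tau d)$.

Similar uniformity assumptions underlie the formulae for resistive losses [6], measurement noise [7], and power-imbalance allocation control [8]. They allow the closed loop to be split into scalar modes. Heterogeneity is better understood without secondary control, through proportionality assumptions [9] or bounds in terms of disturbance-to-damping ratios [10], [11]. The design of the communication graph has been approached numerically [12].

Two questions remain. What replaces (1) when the closed loop cannot be diagonalized? Does the ranking of the controllers survive? To our knowledge, no estimate of the distributed averaging cost that is tight uniformly in network size and communication graph has been available for heterogeneous networks.

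Our contributions are organized as follows. Section II sets up the linear model, and Section III provides the broadcast benchmark. Section IV-A gives a lower bound for primal-dual control, where [1] has an upper bound. Section IV-B contains the main result, a two-sided bound for distributed averaging, followed by a sharp upper bound, an extension of (1), and the high-gain analysis. Section V draws consequences for communication design.

The proofs view the closed loop as a passive circuit in which only the damping resistors are noisy. This uses the classical link between noise and dissipation [13]. The comparison of the noise covariance with the damping matrix is taken from [10], [11]. The new step is to bound the energy in each controller mode by values of the network admittance on the positive real axis, where matrix inequalities replace diagonalization.

## II. Heterogeneous Network Model and $\mathcal H_2$ Norms

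### A. Network Model

Consider a connected lossless grid with $n\ge2$ buses and weighted Laplacian $L$. In deviations from the optimal steady state, the frequencies $\omega$ and reserve injections $p$ satisfy

$$Y(s)\,\omega=p+B\eta,\qquad Y(s)=sM+D+H(s)+L/s.\tag{2}$$

Here $M=\operatorname{diag}(m_j)$ with $m_j\ge0$, $D=\operatorname{diag}(d_j)$ with $d_j>0$, and $\eta$ is unit white noise. The real matrix $B$ is arbitrary, and $\beta_\pm\ge0$ are numbers such that

$$\beta_-D\preceq BB^\top\preceq\beta_+D.\tag{3}$$

The term $H=\operatorname{diag}(h_j)$ models additional bus dynamics. Setting $H=0$ gives the swing equations of [1]. We write $\mathbf j=\sqrt{-1}$, and the next two assumptions hold throughout.

**Assumption 1 (Passive Governors).** Each $h_j$ is real-rational, proper and stable. For some $\chi\ge0$ and all real $\nu$, $\operatorname{Re}h_j(\mathbf j\nu)\ge0$ and $|h_j(\mathbf j\nu)|\le\chi d_j$.

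First-order turbine-governors satisfy this assumption. When $H=0$ we take $\chi=0$.

**Assumption 2 (Communication Graph).** The communication graph is weighted, undirected and connected. Its Laplacian $L_c$ need not be related to $L$.

### B. Performance Measure and Modal Quantities

Let $K=\operatorname{diag}(k_j)\succ0$ contain the cost coefficients. For a closed-loop transfer matrix $G$ from $\eta$ to $y=K^{1/2}p$, the performance measure is

$$\|G\|^2:=\|G\|_{\mathcal H_2}^2=\lim_{t\to\infty}\mathbb E[p^\top Kp].$$

The proofs also show that all transfer matrices considered below belong to $\mathcal H_2$.

Fix a controller time constant $\tau>0$. For $X\in\{M,D,H,L\}$, put $\hat X=\tau K^{1/2}XK^{1/2}$, and define

$$R=\tau^{-1}K^{1/2}L_cK^{1/2},\qquad Z(s)=s^2\hat M+s\big(\hat D+\hat H(s)\big)+\hat L.$$

Let $0=r_1<r_2\le\dots\le r_n$ be the eigenvalues of $R$, with any choice of real orthonormal eigenvectors $u_i$. The vector $u_1\propto K^{-1/2}\mathbf 1$ also spans $\ker\hat L$.

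The *arithmetic* and *harmonic means* of $\hat X$ along $u_i$ are

$$\overline x_i=u_i^\top\hat Xu_i,\qquad \underline x_i=\max\{t\ge0:\hat X\succeq t\,u_iu_i^\top\}.$$

Thus $\underline x_i=1/(u_i^\top\hat X^\dagger u_i)$ if $u_i\in\operatorname{im}\hat X$, and $\underline x_i=0$ otherwise. We use the letters $m,d,\ell$ for the means of $\hat M,\hat D,\hat L$.

## III. Broadcast Performance in Heterogeneous Networks

The gather-and-broadcast controller [2], with measurement weights matched to the participation factors, is

$$\tau\dot\mu=\frac{\mathbf 1^\top K^{-1}\omega}{\mathbf 1^\top K^{-1}\mathbf 1},\qquad p=-\mu K^{-1}\mathbf 1.\tag{4}$$

Denote the closed loop (2), (4) by $G_{\rm b}$.

**Theorem III.1 (Broadcast Benchmark).** *We have $\|G_{\rm b}\|^2\le\beta_+/(2\tau)$. If $H=0$, then also $\|G_{\rm b}\|^2\ge\beta_-/(2\tau)$.*

All proofs are in the Appendix.

For $H=0$ and $BB^\top=\beta D$, the cost is exactly $\beta/(2\tau)$, whatever the inertias, costs and topology. The broadcast formula of [1] is the uniform case with $\beta=b^2/d$.

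## IV. Distributed Controller Performance in Heterogeneous Networks

### A. $\mathcal H_2$ Lower Bound for Primal-Dual Control

Let $E_c$ be an incidence matrix of the communication graph, and let $\mathcal T_\mu,\mathcal T_\zeta$ be positive diagonal matrices. The primal-dual controller of [1], with frequency feedback gain $\alpha\ge0$, is

$$\mathcal T_\mu\dot\mu=-K^{-1}\mu-E_c\zeta+\alpha K^{-1}\omega+B\eta,\quad \mathcal T_\zeta\dot\zeta=E_c^\top\mu,\quad p=-K^{-1}\mu.\tag{5}$$

Denote the closed loop by $G_{\rm pd}(\alpha)$. Its norm at $\alpha=0$ is known [14]. The conclusion in [1] that feedback does not help rests on an upper bound and numerical examples. The following lower bound proves it.

**Theorem IV.1 (Frequency Feedback).** *Suppose $BB^\top\succeq cK^{-1}$ with $c>0$. Then*

$$\|G_{\rm pd}(\alpha)\|^2\ge\tfrac c2\operatorname{Tr}(K^{-1}\mathcal T_\mu^{-1}).$$

*The inequality is strict for $\alpha>0$. Equality holds if $\alpha=0$ and $BB^\top=cK^{-1}$.*

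In particular, if $K=kI$ and $B=bI\ne0$, every $\alpha>0$ is worse than $\alpha=0$, for all inertias, dampings and graphs.

### B. $\mathcal H_2$ Bounds for Distributed Averaging Control

We consider the controller

$$\tau K\dot p=-\omega-KL_cKp,\tag{6}$$

and denote the closed loop (2), (6) by $G$. Each bus multiplies its disagreement in marginal cost by its own $k_j$. This relative weighting of the two terms is that of the passivity-based design [5]. For $K=kI$, (6) is the controller of [1] with communication Laplacian $kL_c$.

The constant in the main theorem involves

$$\delta=\min_j\tau k_jd_j,\quad \kappa=\frac{\max_j k_jd_j}{\min_jk_jd_j},\quad \rho=\frac1\delta\max_j\frac{m_j}{d_j},\quad \Lambda=\max_{i:\,r_i<1/\delta}\frac{\overline\ell_i}{\max\{1,\underline\ell_i\}}.$$

Here $\delta$ is the shortest local time constant of the integral action. The ratio $\rho$ is small when secondary control is slower than primary control.

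**Theorem IV.2 (Heterogeneous Distributed Averaging Performance).** *Define*

$$\Phi=1+\sum_{i=2}^n\min\big\{1,\;u_i^\top Z(r_i)^{-1}u_i\big\}$$

*and $C=(4+\rho+3\chi)\big(1+\Lambda+(1+\rho+\chi)\kappa\big)$. Then*

$$\frac{\beta_-}{2\tau}\,\frac{\Phi}{C}\;\le\;\|G\|^2\;\le\;\frac{\beta_+}{2\tau}\,\Phi.\tag{7}$$

*Moreover:*

1. ***Arbitrary graphs:*** $\Lambda\le2\tau(\max_jk_j)(\max_jL_{jj})$.
2. ***Comparable graphs:*** *if $\gamma_1L\preceq L_c\preceq\gamma_2L$ with $\gamma_1>0$, then $\Lambda\le\gamma_2/\gamma_1$.*
3. ***Fast averaging:*** *if $r_2\ge1/\delta$, then $\Lambda=0$.*

By item 1, $C$ is bounded by local data, uniformly in the network size, the communication graph and its weights. For $\beta_->0$, the sum $\Phi$ therefore determines the cost within the factor $C\beta_+/\beta_-$. In cases 2 and 3 this factor is also independent of the stiffness of the grid.

The next bound separates the effects of lines, damping and inertia.

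**Theorem IV.3 (Sharp Upper Bound).** *We have*

$$\|G\|^2\le\frac{\beta_+}{2\tau}\sum_{i=1}^n\frac1{1+\underline\ell_i+\underline d_ir_i+\underline m_ir_i^2}.\tag{8}$$

*In particular, let $K=kI$ and $kL_c=\gamma L_0$, where $L_0$ has eigenvalues $\lambda_i$. Let $J^\star$ be the supremum of $\|G\|^2$ over all networks with*

$$m_j\ge m\ge0,\qquad d_j\ge d>0,\qquad L\succeq L_0,\qquad BB^\top\preceq b^2I,$$

*and any governors satisfying Assumption 1. Then*

$$J_0\le J^\star\le\Big(1+\frac{m}{\tau kd^2}\Big)J_0.\tag{9}$$

For $m=0$ the two sides coincide. The overdamped formula of [1] is thus the exact worst case over all inertias, all larger dampings, all reinforcements of the grid, and all passive governors.

We can also keep the full expression (1), with an explicit error. Define

$$\Gamma_i=(1+\overline d_ir_i)\Big(1+\frac{\overline m_ir_i}{\overline d_i}\Big)+\overline\ell_i,\qquad q_i=\frac{\sqrt{\overline m_i(1+\overline\ell_i)}}{\overline d_i}.$$

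Measure heterogeneity by $\varepsilon_i^X=(\overline x_i/\underline x_i-1)^{1/2}$, with the convention $0/0=1$, and put

$$\varepsilon_i=\chi+\varepsilon_i^D+(3+2q_i)(\varepsilon_i^M+\varepsilon_i^L).$$

**Theorem IV.4 (Modal Formula with Error Bound).** *If all $\varepsilon_i$ are finite, then*

$$\frac{\beta_-}{2\tau}\sum_{i=1}^n\frac{\max\{0,1-\varepsilon_i\}^2}{\Gamma_i}\le\|G\|^2\le\frac{\beta_+}{2\tau}\sum_{i=1}^n\frac{(1+\varepsilon_i)^2}{\Gamma_i}.\tag{10}$$

All $\varepsilon_i$ vanish if $H=0$, $L_c\propto L$, and both $KM$ and $KD$ are multiples of $I$. Under the assumptions of [1], we have $\beta_\pm=b^2/d$, $r_i=\gamma\lambda_i/\tau$ and $(\overline m_i,\overline d_i,\overline\ell_i)=\tau k\,(m,d,\lambda_i)$. Both sides of (10) then equal (1).

Finally, we compare distributed averaging with broadcast control.

**Theorem IV.5 (High Averaging Gain).** *Let $H=0$, fix the network, and let $G_\gamma$ be the closed loop with $L_c$ replaced by $\gamma L_c$. Then $\|G_\gamma-G_{\rm b}\|\to0$ as $\gamma\to\infty$. If also $M\succ0$ and $BB^\top=\beta D$ with $\beta>0$, the following alternative holds.*

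1. *If $KM$ and $KD$ are both multiples of $I$, then $\|G_\gamma\|>\|G_{\rm b}\|$ for every $\gamma>0$.*
2. *Otherwise there is $c>0$ such that $\|G_\gamma\|^2\le\|G_{\rm b}\|^2-c/\gamma$ for all sufficiently large $\gamma$.*

The ranking implied by (1) is therefore exceptional. In the setting of [1], changing a single inertia reverses it at large gains. An advantage of distributed over centralized averaging was known for resistive losses [7]. Here it appears for the reserve cost, and it is caused by heterogeneity.

## V. Discussion and Scaling Laws

For large networks, Theorem IV.2 reduces to a statement about the communication graph alone. We write $\asymp$ for two-sided bounds with constants independent of $n$, $L$ and $L_c$.

**Corollary V.1 (Scaling with Network Size).** *Fix $\tau$. Consider networks in which $d_j,k_j,\beta_\pm$ lie in a fixed compact subset of $(0,\infty)$, and $\chi$ and $L_{jj}$ are uniformly bounded. If the $m_j$ also lie in such a set, then*

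$$\|G\|^2\asymp\operatorname{Tr}\,(I+L_c)^{-2}.$$

*If instead $M=0$, then $\|G\|^2\asymp\operatorname{Tr}\,(I+L_c)^{-1}$.*

Let $w=\operatorname{Tr}L_c/(n-1)$, which is essentially the communication weight per bus. Jensen's inequality gives

$$\operatorname{Tr}\,(I+L_c)^{-t}\ge1+\frac{n-1}{(1+w)^t},\qquad t=1,2.$$

This is attained up to constants whenever $\lambda_2(L_c)\asymp w$, for example by uniformly weighted expanders of bounded degree. Three conclusions follow for the networks of Corollary V.1.

First, bounded $w$ forces a cost of order $n$. The sub-linear growth discussed in [1], which presumes rapidly increasing Laplacian eigenvalues, requires unbounded communication weight per bus.

Second, a size-independent cost requires $w$ of order at least $\sqrt n$ with inertia, and at least $n$ without it. Expanders achieve both orders, whatever the electrical topology.

Third, copying the grid can be expensive. A communication path with edge weight $\gamma\ge1$ has eigenvalues of order $\gamma(i-1)^2/n^2$, so its cost is of order $1+n/\sqrt\gamma$. It needs weights of order $n^2$ to keep the cost bounded.

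## VI. Conclusions

We have bounded the reserve cost of distributed averaging control from both sides in heterogeneous linear networks, without any relation between the electrical and communication graphs. The uniform formula of [1] reappears as an exact special case and, in the overdamped limit, as a worst case. Its ranking of broadcast and distributed control does not persist under heterogeneity.

We have not treated unequal costs without the weighting in (6), nonlinear or lossy power flows, or measurement noise. The constant $C$ is not claimed to be optimal.

## Appendix

Write $\mathcal I[\phi]=\frac1\pi\int_{\mathbb R}\phi\,d\nu$, with transfer functions evaluated at $s=\mathbf j\nu$, and let $\operatorname{He}X=(X+X^*)/2$. We use two elementary facts for $X\succ0$:

- $u^\top X^{-1}u\ge1/(u^\top Xu)$ for unit vectors $u$.
- $f^\top X^{-1}f\le f^\top X_0^\dagger f$ if $X\succeq X_0\succeq0$ and $f\in\operatorname{im}X_0$.

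By the maximum principle, the bounds of Assumption 1 hold on all of $\operatorname{Re}s\ge0$. In particular, $0\preceq\hat H(\sigma)\preceq\chi\hat D$ for $\sigma>0$.

**Lemma A.1.** *Let $N(s)$ be a real-rational matrix that is analytic and satisfies $\operatorname{He}N(s)\succeq D_0\succ0$ on $\{\operatorname{Re}s\ge0\}\setminus\{0\}$. Then $N^{-1}$ is analytic on $\operatorname{Re}s\ge0$, and $D_0^{1/2}N^{-1}D_0^{1/2}$ is a contraction there. For real $f$, the functions $v=N^{-1}f$ and $g=f^\top v$ satisfy*

$$\operatorname{Re}g=v^*(\operatorname{He}N)v,\qquad \mathcal I\Big[\frac{\operatorname{Re}g}{\sigma^2+\nu^2}\Big]=\frac{g(\sigma)}\sigma\quad(\sigma>0).\tag{11}$$

*Proof.* The Hermitian part of $D_0^{-1/2}ND_0^{-1/2}$ is at least $I$, so the inverse of this matrix exists and is a contraction. Being bounded and rational, the inverse has no pole at $0$. The first identity follows from $\bar g=v^*Nv$. The second is Poisson's formula for the bounded harmonic function $\operatorname{Re}g$. ∎

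**Reduction to modal energies.** Put $x=(\tau K)^{1/2}p$, $\hat\omega=(\tau K)^{-1/2}\omega$ and $\hat B=(\tau K)^{1/2}B$. Then $|y|^2=|x|^2/\tau$, and (2), (6) become

$$x=-(sI+R)^{-1}\hat\omega,\qquad N(s)\hat\omega=\hat B\eta,\qquad N(s)=\frac{Z(s)}s+(sI+R)^{-1}.$$

Lemma A.1 applies with $D_0=\hat D$. Let $v_i=N^{-1}u_i$ and $g_i=u_i^\top v_i$. Since $N=N^\top$, we have $u_i^\top x=-v_i^\top\hat B\eta/(s+r_i)$. Hence (3) gives

$$\frac{\beta_-}{2\tau}\sum_iV_i\le\|G\|^2\le\frac{\beta_+}{2\tau}\sum_iV_i,\qquad V_i:=\mathcal I\Big[\frac{v_i^*\hat Dv_i}{r_i^2+\nu^2}\Big].\tag{12}$$

For $\nu\neq0$, the first identity in (11) reads

$$\operatorname{Re}g_i=v_i^*\hat Dv_i+v_i^*(\operatorname{Re}\hat H)v_i+\sum_{l=2}^n\frac{r_l\,|u_l^\top v_i|^2}{r_l^2+\nu^2}.\tag{13}$$

For $i=1$, let $\sigma\downarrow0$ in (11). Since $\sigma N(\sigma)\to\hat L+u_1u_1^\top\succ0$, monotone convergence gives

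$$\mathcal I[\operatorname{Re}g_1/\nu^2]=u_1^\top(\hat L+u_1u_1^\top)^{-1}u_1=1.\tag{14}$$

Thus $V_1\le1$. In particular $v_1/s$ has no pole at $0$, so $G\in\mathcal H_2$.

For $i\ge2$, drop the index and define

$$W(s)=\frac1{s+r}-\frac{g(s)}{(s+r)^2}\in\mathcal H_2.$$

Equation (13) implies $v^*\hat Dv\le\operatorname{Re}g-r|g|^2/(r^2+\nu^2)$. By (11),

$$V\le\frac{g(r)}r-2r\Big\|\frac g{(s+r)^2}\Big\|^2=1-2r\|W\|^2.\tag{15}$$

The equality follows by expanding $\|W\|^2$ and using $\langle F,(s+\sigma)^{-1}\rangle=F(\sigma)$ for $F\in\mathcal H_2$.

**Proof of Theorem III.1.** In the same coordinates, (4) is $x=-u_1u_1^\top\hat\omega/s$. Repeat the reduction with $N_\infty=(Z+u_1u_1^\top)/s$. Only $V_1$ appears in (12), the sum in (13) is absent, and (14) is unchanged. Hence $V_1\le1$, with equality if $H=0$. ∎

**Proof of Theorem IV.1.** Eliminating $\omega$ and $\zeta$ gives $N_{\rm pd}\mu=(I+\alpha K^{-1}Y^{-1})B\eta$, where

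$$N_{\rm pd}=s\mathcal T_\mu+K^{-1}+\frac1sE_c\mathcal T_\zeta^{-1}E_c^\top+\alpha K^{-1}Y^{-1}K^{-1}.$$

By Lemma A.1, $Y^{-1}$ is bounded and analytic on $\operatorname{Re}s\ge0$. Also $\operatorname{He}Y^{-1}=Y^{-*}(\operatorname{He}Y)Y^{-1}\succ0$ there for $s\ne0$. So the lemma applies to the symmetric matrix $N_{\rm pd}$ with $D_0=K^{-1}$.

For real $f\ne0$, put $v=N_{\rm pd}^{-1}f$, $g=f^\top v$ and $z=v+\alpha Y^{-1}K^{-1}v$. The variance of $f^\top\mu$ is $\frac12\mathcal I[z^*BB^\top z]$, and

$$z^*BB^\top z\ge c\,z^*K^{-1}z\ge c\,v^*\big(K^{-1}+2\alpha K^{-1}(\operatorname{He}Y^{-1})K^{-1}\big)v\ge c\operatorname{Re}g.$$

The last inequality is strict if $\alpha>0$ and $\nu\ne0$. All three are equalities if $\alpha=0$ and $BB^\top=cK^{-1}$.

Multiplying the second identity in (11) by $\sigma^2$ and letting $\sigma\to\infty$ gives $\mathcal I[\operatorname{Re}g]=f^\top\mathcal T_\mu^{-1}f$. Sum over the columns $f$ of $K^{-1/2}$. ∎

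**Proof of Theorem IV.2.** Let $\phi_i$ be the $i$th term of $\Phi$, with $\phi_1=1$. We know that $V_1\le1$. For $i\ge2$, (15) gives both $V_i\le1$ and

$$V_i\le g_i(r_i)/r_i\le u_i^\top Z(r_i)^{-1}u_i.$$

With (12), this proves the upper bound.

For the lower bound, fix any $i$ and drop the index. Since $r_l/(r_l^2+\nu^2)\le1/(2|\nu|)$ and $I\preceq\hat D/\delta$, (13) yields

$$\operatorname{Re}g\le\Big(1+\chi+\frac1{2\delta|\nu|}\Big)v^*\hat Dv.$$

We remove the low frequencies, where this estimate is weak. Set

$$\sigma=\max\{r,1/\delta\},\qquad a=\frac1{2\delta(2+\rho+\chi)}\le\frac\sigma4.$$

Using $|\nu|/(a^2+\nu^2)\le1/(2a)$, we obtain

$$\frac{\nu^2\operatorname{Re}g}{a^2+\nu^2}\le\Big(1+\chi+\frac1{4\delta a}\Big)v^*\hat Dv=\frac{4+\rho+3\chi}2\,v^*\hat Dv.$$

Divide by $\sigma^2+\nu^2\ge r^2+\nu^2$ and integrate. Partial fractions and (11) give

$$\frac{4+\rho+3\chi}2\,V\ge\frac{\sigma g(\sigma)-ag(a)}{\sigma^2-a^2}.\tag{16}$$

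Now $\hat M\preceq\rho\delta\hat D$, $1/\sigma\le\delta$, and $\sigma^{-1}(\sigma I+R)^{-1}\preceq\delta^2I\preceq\delta\hat D$. Therefore

$$\frac{N(\sigma)}\sigma\preceq(2+\rho+\chi)\delta\hat D+\frac{\hat L}{\sigma^2}\preceq\frac12\Big(\frac{\hat D}a+\frac{\hat L}{a^2}\Big)\preceq\frac{N(a)}{2a}.$$

Inversion gives $ag(a)\le\sigma g(\sigma)/2$. Since $\sigma N(\sigma)\preceq I+Z(\sigma)$, (16) implies

$$(4+\rho+3\chi)\,V\ge\frac{g(\sigma)}\sigma\ge u^\top\big(I+Z(\sigma)\big)^{-1}u.\tag{17}$$

If $r\ge1/\delta$, then $\sigma=r$ and $Z(r)\succeq r\hat D\succeq I$. The right side of (17) is then at least $\phi/2$.

If $r<1/\delta$, then $\sigma=1/\delta$, and the right side is at least

$$\frac1{1+u^\top Z(1/\delta)u}\ge\frac1{1+\overline\ell+(1+\rho+\chi)\kappa}\ge\frac{\phi}{1+\Lambda+(1+\rho+\chi)\kappa}.$$

The last step uses $\phi\le1/\max\{1,\underline\ell\}$. This follows from $Z(r)\succeq\underline\ell\,uu^\top$ for $i\ge2$, and from $\underline\ell_1=0$ for $i=1$. As $\kappa\ge1$, both cases give $V\ge\phi/C$, which proves (7).

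Item 1 follows from $\overline\ell_i\le\lambda_{\max}(\hat L)$ and $\lambda_{\max}(L)\le2\max_jL_{jj}$. In item 2, $\tau^2R/\gamma_2\preceq\hat L\preceq\tau^2R/\gamma_1$, so $\underline\ell_i\ge\tau^2r_i/\gamma_2$ and $\overline\ell_i\le\tau^2r_i/\gamma_1$. In item 3, only $i=1$ enters $\Lambda$, and $\overline\ell_1=0$. ∎

**Proof of Theorem IV.3.** Fix $i$. Write $m,d,\ell$ for the harmonic means, and put $A=1+\ell+dr+mr^2$. We show that $V\le1/A$. For $i=1$ this is $V_1\le1$, so assume $r>0$.

For $\sigma>0$, let $E(\sigma)=1+(\sigma+r)(m\sigma+d+\ell/\sigma)$. By the definition of the means, $N(\sigma)\succeq\frac{E(\sigma)}{\sigma+r}uu^\top$. Hence $g(\sigma)\le(\sigma+r)/E(\sigma)$, that is,

$$W(\sigma)\ge\frac{1-1/E(\sigma)}{\sigma+r}.\tag{18}$$

We compare $W$ with a test function that has real poles. Put $d'=d+mr$ and

$$E_0(s)=1+(s+r)\Big(d'+\frac\ell s\Big)=\frac{d's^2+As+\ell r}s,$$

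$$T(s)=\frac{1-1/E_0(s)}{s+r}=\frac{d's+\ell}{d's^2+As+\ell r}.$$

Note that $E(\sigma)-E_0(\sigma)=m(\sigma^2-r^2)$. We claim that $\langle W-T,T\rangle\ge0$.

Suppose first that $\ell>0$. The polynomial

$$d'\sigma^2-A\sigma+\ell r=(d'\sigma-\ell)(\sigma-r)-\sigma$$

is positive at $0$, and negative at $r$ and at $\ell/d'$. Its roots $0<\sigma_1<\sigma_2$ therefore enclose both $r$ and $\ell/d'$. It follows that

$$T=\frac{c_1}{s+\sigma_1}+\frac{c_2}{s+\sigma_2},\qquad c_1,c_2>0,\qquad c_1+c_2=1.$$

Since $T(0)=1/r$, we may define

$$c_0:=\frac{c_1(r-\sigma_1)}{\sigma_1}=\frac{c_2(\sigma_2-r)}{\sigma_2}>0.$$

At both roots, $E_0(\sigma_l)=2A$ and $E(\sigma_l)=2A+m(\sigma_l^2-r^2)$. By (18),

$$\langle W-T,T\rangle=\sum_{l=1}^2c_l\big(W(\sigma_l)-T(\sigma_l)\big)\ge\sum_{l=1}^2\frac{c_l\,m(\sigma_l-r)}{2A\,E(\sigma_l)}.$$

The last sum equals

$$\frac{mc_0}{2A}\Big(\frac{\sigma_2}{E(\sigma_2)}-\frac{\sigma_1}{E(\sigma_1)}\Big)=\frac{mc_0(\sigma_2-\sigma_1)(2A-mr^2-m\sigma_1\sigma_2)}{2A\,E(\sigma_1)E(\sigma_2)}.$$

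It is nonnegative because $m\sigma_1\sigma_2=m\ell r/d'\le\ell$.

If $\ell=0$, then $T=1/(s+\sigma_2)$ with $\sigma_2=A/d'>r$, and again $E_0(\sigma_2)=2A$. Here $E(\sigma_2)\ge E_0(\sigma_2)$, so (18) gives the claim directly.

The claim implies $\|W\|\ge\|T\|$. In both cases,

$$\|T\|^2=\sum_lc_lT(\sigma_l)=\Big(1-\frac1{2A}\Big)T(r)=\frac{A-1}{2rA},$$

where the sum has the single term $c_2=1$ if $\ell=0$. Now (15) gives $V\le1/A$, and (8) follows from (12).

For (9), let $m,d$ again denote the lower bounds in the statement. We may take $\beta_+=b^2/d$. Also $r_i=\gamma\lambda_i/\tau$, and the harmonic means are at least $\tau km$, $\tau kd$ and $\tau k\lambda_i$. The $i$th denominator in (8) is therefore at least

$$A_i=1+(k\tau+kd\gamma)\lambda_i+mk\gamma^2\lambda_i^2/\tau.$$

The $i$th denominator in (1) is $A_i+m\gamma\lambda_i/(d\tau)\le\big(1+m/(\tau kd^2)\big)A_i$. This proves the upper bound in (9). The uniform network with $L=L_0$, $H=0$ and $B=bI$ has cost $J_0$ by Theorem IV.4, whose proof does not use the present theorem. ∎

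**Proof of Theorem IV.4.** Fix $i$, and now write $m,d,\ell$ for the arithmetic means. By (12), it suffices to show that $|\sqrt{\Gamma V}-1|\le\varepsilon$. Define

$$\psi(s)=ms+d+\frac\ell s+\frac1{s+r},$$

$$F(s)=\frac1{(s+r)\psi(s)}=\frac s{ms^3+(d+mr)s^2+(1+dr+\ell)s+\ell r}.$$

A stable function $s/(a_3s^3+a_2s^2+a_1s+a_0)$ has squared $\mathcal H_2$ norm $1/(2(a_1a_2-a_0a_3))$. This standard integral also holds when $a_0$ or $a_3$ vanishes. It gives $\mathcal I[d|F|^2]=1/\Gamma$.

*Step 1: a scalar estimate.* We show that, on the imaginary axis,

$$\Gamma\max\{\ell,m\nu^2\}\,|F|^2\le(3+2q)^2.\tag{19}$$

By symmetry take $\nu>0$. Put $\xi=|\psi|$ and $P=1/|F|=\xi\sqrt{r^2+\nu^2}$.

The real part of $\psi$ gives $\xi\ge d+r/(r^2+\nu^2)$. Hence $d\le\xi$ and $4dr\le P^2$.

The imaginary part gives $m\nu^2\le\xi\nu+1+\ell$. Hence $(m\nu)^2\le\xi\,m\nu+q^2d^2$, and so $m\nu\le(1+q)\xi$.

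The numbers $d$, $\ell/(\mathbf j\nu)$ and $1/(r+\mathbf j\nu)$ lie in one closed quadrant, and their sum has modulus at most $\xi+m\nu\le(2+q)\xi$. Hence $1+d^2r^2+\ell^2\le(2+q)^2P^2$.

Combine these bounds with $\ell(1+\ell+dr)\le\frac32(1+d^2r^2+\ell^2)$ and $\xi^2\nu r\le P^2/2$ to get

$$\Gamma\ell=\ell(1+\ell+dr)+\frac{m\ell}{d^2}(d^2r^2+dr)\le\Big[\tfrac32(2+q)^2+\tfrac54q^2\Big]P^2,$$

$$\begin{aligned}\Gamma m\nu^2&=m(1+\ell)\nu^2+(m\nu)\,d\nu r+(m\nu)^2r^2+\frac m{d^2}\,dr\,(m\nu^2)\\&\le\Big[q^2+\tfrac12(1+q)+(1+q)^2+\tfrac34q^2\Big]P^2.\end{aligned}$$

Both brackets are at most $(3+2q)^2$, which proves (19).

*Step 2: the residual.* For $X\in\{M,D,L\}$, let $f_X=\hat Xu-\overline xu$. If $\overline x=0$, then $f_X=0$. Otherwise, finiteness of $\varepsilon^X$ gives $u\in\operatorname{im}\hat X$. In both cases,

$$f_X\in\operatorname{im}\hat X,\qquad f_X^\top\hat X^\dagger f_X=\overline x\,(\varepsilon^X)^2.$$

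Since $Nu=\psi u+sf_M+f_D+\hat Hu+f_L/s$, we have

$$\frac v{s+r}=Fu-FN^{-1}(f_D+\hat Hu)-sF\,N^{-1}f_M-F\,\frac{N^{-1}f_L}s.\tag{20}$$

Use the norm $\|z\|_D^2=\mathcal I[z^*\hat Dz]$. The left side of (20) has norm $\sqrt V$, and $\|Fu\|_D=\Gamma^{-1/2}$.

We have $|\hat D^{-1/2}(f_D+\hat Hu)|\le(\varepsilon^D+\chi)\sqrt d$. By the contraction property in Lemma A.1, the second term on the right has norm at most $(\varepsilon^D+\chi)\Gamma^{-1/2}$.

For the last two terms, apply (11) to $f_M$ and $f_L$. Use $\sigma N(\sigma)\succeq\sigma^2\hat M$ with $\sigma\to\infty$, and $\sigma N(\sigma)\succeq\hat L$ with $\sigma\downarrow0$. Monotone convergence gives

$$\|N^{-1}f_M\|_D\le\varepsilon^M\sqrt m,\qquad\|N^{-1}f_L/s\|_D\le\varepsilon^L\sqrt\ell.$$

By (19), the norms of the last two terms of (20) sum to at most $(3+2q)(\varepsilon^M+\varepsilon^L)\Gamma^{-1/2}$. The triangle inequality completes the proof. ∎

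**Proof of Theorem IV.5.** Scaling $L_c$ replaces $r_i$ by $\gamma r_i$ and leaves $u_i$ unchanged. For $i\ge2$, the bound $V_i\le u_i^\top Z(\gamma r_i)^{-1}u_i$ gives $V_i=O(\gamma^{-1})$. If $M\succ0$, it gives $V_i=O(\gamma^{-2})$.

For each $\nu\ne0$, $v_1$ converges to $v_\infty=N_\infty^{-1}u_1$. Moreover, $\|v_1/s\|_D\le1=\|v_\infty/s\|_D$. By Fatou's lemma the norms converge. Pointwise convergence together with convergence of norms implies convergence in $L^2$. Hence $G_\gamma\to G_{\rm b}$.

Under the additional hypotheses, $\|G_\gamma\|^2=\frac\beta{2\tau}\sum_iV_i$ and $\|G_{\rm b}\|^2=\frac\beta{2\tau}$. Equations (13) and (14) give

$$1-V_1=\sum_{l=2}^n\mathcal I\Big[\frac{\gamma r_l\,|u_l^\top v_1|^2}{\nu^2(\gamma^2r_l^2+\nu^2)}\Big].\tag{21}$$

In case 1, $v_1$ is parallel to $u_1$, so $V_1=1$. All other $V_i$ are positive, which proves the assertion.

In case 2, $v_\infty(\mathbf j\nu)$ is not parallel to $u_1$ for any $\nu\ne0$. Otherwise $u_1$ would be an eigenvector of $N_\infty(\mathbf j\nu)$, and hence of the diagonal matrix $\mathbf j\nu\hat M+\hat D$. Since $u_1$ has no zero entry, both $\hat M$ and $\hat D$ would then be multiples of $I$. Fatou's lemma applied to (21) now gives

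$$\liminf_{\gamma\to\infty}\gamma(1-V_1)\ge\sum_{l=2}^n\frac1{r_l}\,\mathcal I\Big[\frac{|u_l^\top v_\infty|^2}{\nu^2}\Big]>0.$$

Since $\sum_{i\ge2}V_i=O(\gamma^{-2})$, the assertion follows. ∎

**Proof of Corollary V.1.** By item 1 of Theorem IV.2, $C$ is uniformly bounded, so $\|G\|^2\asymp\Phi$. Let $t=2$ in the case with inertia and $t=1$ when $M=0$. There are uniform constants $c,c'>0$ such that

$$c\,r^tI\preceq Z(r)\preceq c'(1+r)^tI\qquad(r>0).$$

Hence $\phi_i\asymp(1+r_i)^{-t}$. By the Courant–Fischer theorem, $\tau r_i$ lies between $(\min_jk_j)\lambda_i(L_c)$ and $(\max_jk_j)\lambda_i(L_c)$. Summing over $i$ completes the proof. ∎
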